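# Rank, Conditioning and Dimension: Minimax Regret for Affine-Invariant Online Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Lazy Newton, due to Koren and Livni, has regret $O(C\sqrt{rT\log T})$ on linear losses of rank $r$ and range $C$. We determine how far this guarantee can be improved. Suppose also that the best preconditioner in hindsight has conditioning at most $\gamma$. For $T\ge r\log^3(er)$, we find the minimax regret on the worst $d$-dimensional domain up to universal constants, jointly in $r,d,C$ and $\gamma$. When $d\ge r^2$ and $\log(er)\le\gamma/C\le\sqrt r$, it is $\Theta\big(C\sqrt{rT\log(1+\gamma/C)}\big)$, so conditioning affects the regret of every algorithm. When $d\ge r^2$ and only rank and conditioning are bounded, not knowing the preconditioner costs a factor $\Theta(\sqrt{r\log\log r}/\log r)$. The upper bounds are information-theoretic, and we make no claim about running time.

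## 1 Introduction

Gradient descent with a fixed preconditioner $H$ has regret $O(D_HG_H\sqrt T)$, where $D_H$ is the diameter of the domain and $G_H$ bounds the gradients in the dual norm. The smallest value $\gamma$ of $D_HG_H$ is the *conditioning* of the problem. The preconditioner that attains it depends on the entire loss sequence and is not available to the learner.

Koren and Livni [10] addressed this difficulty with an affine-invariant algorithm, Online Lazy Newton (OLN). If the losses have range $C$ and span $r$ dimensions, its regret is $O(C\sqrt{rT\log T})$. Neither the conditioning nor the ambient dimension $d$ appears in this bound, which is within $\sqrt{\log T}$ of the lower bound $\Omega(C\sqrt{rT})$ of [8].

We show that the optimal regret depends on both. Once $T\ge r\log^3(er)$, and for $C\le\gamma\le C\sqrt r$ (which loses no generality), its order on the worst domain is

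$$
\frac{\gamma}{\kappa}\sqrt{rT\,\log\Big(1+\kappa\min\Big\{1,\frac{\sqrt d}{r}\Big\}\Big)},
\qquad \kappa=\max\Big\{\frac{\gamma}{C},\ \log(er)\Big\}.
$$

The lower bound uses a Walsh–Hadamard recursion to extract $\Omega(k\log k)$ binary decisions from losses of rank $k$. Chaining small copies of this construction keeps the conditioning low, and a tree code then keeps the dimension low. For the upper bound we add a ridge to OLN and move the centers of its quadratic terms.

### 1.1 Related work

Hazan et al. [8] introduced the low-rank experts problem. They proved regret $\Theta(\sqrt{rT})$ when the loss subspace is known and $O(r\sqrt T)$ when it is not. The latter bound and that of [10] are the best we know of that are independent of the number of experts $N$. Foster et al. [5] treat a supervised variant, with terms that grow with $\log N$.

Adaptive regularization [4, 14] competes with the best preconditioner on special domains such as ellipsoids. Further full-matrix bounds appear in [3], and lower bounds for unconstrained affine-invariant learning in [11]. Nikolov et al. [16] maintain near-optimal matrix factorizations online, losing factors polylogarithmic in the size of the matrix.

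Several of our tools are borrowed.

- The greedy rule in our ridge is that of Woodruff and Yasuda [19]; see also [13].
- Converting trees into regret lower bounds is standard [2, 17], and our chaining of trees follows the branching experts construction [7].
- The logarithmic cost of triangular matrices, and its connection to the Hilbert transform, are classical [12].
- Tree codes are due to Schulman [18]. Tracking a determinant through a butterfly circuit goes back to Morgenstern [15].
- Our explicit domain uses multilinear extensions and correction along curves [1, 6].

## 2 Setup and Main Results

In round $t=1,\dots,T$ the learner picks $x_t$ from a known compact convex set $\mathcal X\subseteq\mathbb R^d$, and then observes $g_t$. Its regret is $\sum_t g_t^\top(x_t-x^\star)$, where $x^\star$ is the best fixed point of $\mathcal X$.

**Notation.** Logarithms are natural, and asymptotic notation hides only universal constants. Let $\mathcal D=\mathcal X-\mathcal X$. The *range* of $g$ is $\|g\|_{\mathcal X}=\max_{z\in\mathcal D}g^\top z$. For $H\succ0$, put $D_H=\max_{z\in\mathcal D}\|z\|_H$ and $G_H=\max_t\|g_t\|_{H^{-1}}$. The *conditioning* of the sequence is $\inf_H D_HG_H$. The *max-norm* of a matrix $L$ is the least value of $\max_t\|\alpha_t\|_2\cdot\max_i\|\beta_i\|_2$ over factorizations $L_{ti}=\alpha_t^\top\beta_i$. It is a norm.

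Call a sequence *admissible* if it has rank at most $r$, ranges at most $C$, and conditioning at most $\gamma$. Let $\mathcal R_T(d,r,C,\gamma)$ be the supremum over $\mathcal X$ of the minimax expected regret on admissible sequences. The learner knows all the parameters.

The conditioning is at least the largest range, by Cauchy–Schwarz. It is at most $\sqrt r$ times that range, by John's theorem. We therefore assume $C\le\gamma\le C\sqrt r$.

### 2.1 Main Results

Throughout, let

$$
\ell=\log(er),\qquad \kappa=\max\{\gamma/C,\ell\},\qquad \sigma=\gamma/\kappa,\qquad
\Lambda=r\log\big(1+\kappa\min\{1,\sqrt d/r\}\big).
$$

For $r\le d$ we have $1\le\kappa\le2\sqrt r$, $\ C/\ell\le\sigma\le C$, and $\sqrt r/2\le\Lambda\le2r\ell$.

**Theorem 1.** *For all $1\le r\le d$, $T\ge1$ and $0<C\le\gamma\le C\sqrt r$,*

$$
\Omega\big(\sigma\min\{T,\sqrt{\Lambda T}\}\big)\ \le\ \mathcal R_T(d,r,C,\gamma)\ \le\ O\big(\sigma\sqrt{\Lambda T}+C\Lambda\big).
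$$

*In particular, $\mathcal R_T=\Theta(\sigma\sqrt{\Lambda T})$ for $T\ge r\ell^3$. The lower bound holds for randomized learners against an oblivious adversary. The upper bound is attained deterministically.*

Substituting parameters gives the following rates.

**Corollary 2.** *For $r\ge3$ and $T\ge r\ell^3$:*

| Regime | Order of $\mathcal R_T$ |
|---|---|
| $d\ge r^2$ and $\ell\le\gamma/C\le\sqrt r$ | $C\sqrt{rT\log(1+\gamma/C)}$ |
| $d\ge r^2$, no range constraint ($C=\gamma$) | $\gamma\sqrt{rT\log\log r}\,/\log r$ |
| No conditioning constraint ($\gamma=C\sqrt r$) | $C\sqrt{rT\log(1+\min\{r,d/r\})}$ |
| No rank or range constraint ($r=d$, $C=\gamma$) | $\gamma\, d^{1/4}\sqrt{T/\log d}$ |

The hard domains in Theorem 1 are built at random from exponentially many points. On a polytope with $N$ vertices, Hedge loses only a factor $O(\sqrt{\log N})$ against $\gamma\sqrt T$. Our next result rules out any polylogarithmic analogue for the number of facets.

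**Theorem 3.** *For every power of two $r\ge2$ there is an explicit polytope $\{x\in\mathbb R^F:x\ge0,\ Ax=b\}$, with $F=r^{O(\log r)}$, on which the following holds. For each $T\ge r$, every learner has expected regret $\Omega(\sqrt{rT})$ on some sequence of rank at most $r$ and conditioning $O(\log r)$.*

Thus the factor lost on polytopes with at most $F$ facets can be $2^{\Omega(\sqrt{\log F})}$. We do not know whether this dependence on $F$ is tight.

### 2.2 Discussion

The $\log T$ in the guarantee of OLN can always be replaced by $\log(er)$. It cannot be removed. If $d\ge r^{1+\Omega(1)}$ and $r\ell^3\le T\le r^{O(1)}$, the third row shows that $C\sqrt{rT\log T}$ is the right order.

A guarantee stated in terms of conditioning can improve on the factor $\sqrt r$. By the second row, the gain is only $\log r/\sqrt{\log\log r}$ when $d\ge r^2$. By the fourth row, it is polynomial when $d=r$. Our benchmark uses the diameter $D_H$, as in the introduction of [10]. We claim no improvement on their comparator-dependent Eq. (4).

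If $\gamma\ge C\ell$, the trivial bound $CT$ makes Theorem 1 tight for every $T$. If $\gamma<C\ell$, we do not determine the regret for $T<r\ell^3$.

In the second and fourth rows, $\gamma$ need not be known. Whenever the conditioning observed so far exceeds the current guess, restart with twice the observed value. The costs of the runs, and of the rounds that end them, are bounded by a geometric series.

## 3 Lazy Newton with a Ridge and Moving Centers

Translate $\mathcal X$ so that $0\in\mathcal X$, and restrict to its span. Then $\|\cdot\|_{\mathcal X}$ is a norm, and no parameter has increased. Set $\eta=\min\{1/C,\ \sigma^{-1}\sqrt{\Lambda/T}\}$.

**Algorithm 1.** Given ridges $0\preceq J_0\preceq J_1\preceq\cdots$ and centers $y_t\in\mathcal X$, play as $x_{t+1}$ a minimizer over $\mathcal X$ of

$$
F_t(x)=\sum_{s\le t}\Big(g_s^\top x+\frac\eta2\big(g_s^\top(x-y_s)\big)^2\Big)+\frac1{2\eta}x^\top J_tx .
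$$

OLN is the case $J_t=0$, $y_t=0$.

**The ridge when $d<r^2$.** Choose coordinates in which the minimum-volume ellipsoid containing $\mathcal D$ is the unit ball, and take $J_t=\Lambda I$.

**The ridge when $d\ge r^2$.** Keep a list of vectors $q$ of range one, initially empty, and let $M=\sum qq^\top$. Whenever $g_t$ enlarges the span of the losses from $E$ to $E'$:

1. Append a *pivot*: a vector of $E'$ whose range and whose $\|\cdot\|_{\mathcal X}$-distance from $E$ both equal one.
2. While some $q\in E'$ of range one has $q^\top M^\dagger q>1$, append it.

Take $J_t=M/\ell$.

**The centers.** If $\sigma=C$, take $y_t=0$. Otherwise let $m=\lceil r^{1/5}\rceil$ and $h=\sum_{k=1}^m1/k$, so that $h=\Theta(\ell)$. We may assume $T\ge m$, since otherwise any learner has regret at most $Cm=O(C\Lambda)$. Split the rounds into $m$ consecutive blocks of length at most $2T/m$.

After block $j$, choose a maximal $\varepsilon$-separated set $\mathcal N_j\subseteq\mathcal X$, where $\varepsilon=\gamma\sqrt{T/m}/h$. Distances are measured in the seminorm $(\sum_t(g_t^\top x)^2)^{1/2}$, summed over all rounds so far. Lemma 10 shows that each $\mathcal N_j$ can be written, with repetitions, as a list of a fixed length $\exp(O(mh^2))$.

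A sequence of $m$ list positions then selects points $p_j\in\mathcal N_j$ online. With $p_j=0$ for $j\le0$, its center throughout block $j$ is

$$
y^{(j)}=\frac1h\sum_{k=1}^m\frac{p_{j-k}}k .
$$

We run one copy of Algorithm 1 for each sequence of positions and play their Hedge-weighted average.

## 4 Application: Low Rank Experts

Let $\mathcal X$ be the simplex on $N$ experts, with losses in $[-1,1]$.

**Theorem 4.** *Let $1\le\gamma\le\sqrt r$, $\kappa=\max\{\gamma,\ell\}$, $T\ge r\ell^3$ and $N\ge(e\kappa)^r$. For loss matrices of rank at most $r$ and max-norm at most $\gamma$, the minimax regret is*

$$
\Theta\Big(\frac\gamma\kappa\sqrt{rT\log(1+\kappa)}\Big).
$$

By John's theorem, the max-norm constraint is vacuous at $\gamma=\sqrt r$. For such $N$ and $T$, the original problem therefore has regret $\Theta(\sqrt{rT\log(er)})$, which exceeds the rate for a known subspace [8]. The order $\sqrt{rT}$ is already exceeded at max-norm $\log(er)$.

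## 5 Analysis

### 5.1 The lower bound

A *tree of depth $n$* consists of vectors $a_v$, indexed by sign strings of length less than $n$, and points $b_\omega$, indexed by $\omega\in\{\pm1\}^n$, such that

$$
\omega_t\,a_{\omega_{<t}}^\top b_\omega\ge1\qquad\text{for all }\omega,t.
$$

The *path* of $\omega$ is the sequence $(a_{\omega_{<t}})_{t\le n}$, and its *path matrix* is $(a_{\omega_{<t}}^\top b_{\omega'})_{t,\omega'}$. The *rank* of the tree is the largest rank of a path. Its *magnitude* is $\max_{v,\omega}|a_v^\top b_\omega|$.

We begin with two standard facts.

**Lemma 5.** *Suppose $\mathcal X$ contains the points of a tree of depth $n$. Then every learner has expected regret at least $\frac12\min\{T,\sqrt{nT}\}$ on some fixed sequence consisting of zeros and signed vectors from a single path.*

*Proof.* Let $n'=\min\{n,T\}$. Use $n'$ stretches of $\lfloor T/n'\rfloor$ rounds, and pad with zeros. In stretch $t$ the losses are $-\epsilon_ia_{\omega_{<t}}$, with independent fair signs $\epsilon_i$. Let $S_t$ be the sum of these signs, and let $\omega_t$ be its sign, with ties broken arbitrarily.

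The learner's expected loss is zero. For any completion of $\omega$, the point $b_\omega$ has loss at most $-\sum_t|S_t|$. Khintchine's inequality gives $\mathbb E|S_t|\ge\sqrt{\lfloor T/n'\rfloor/2}\ge\frac12\sqrt{T/n'}$. ∎

**Lemma 6.** *If $\mathcal X=\operatorname{conv}\{b_i\}$, the conditioning is at most twice the max-norm of $(g_t^\top b_i)_{t,i}$.*

*Proof.* Write $g_t^\top b_i=\alpha_t^\top\beta_i$. Let $G$ and $B$ have rows $g_t^\top$ and $\alpha_t^\top$, and put $P=B^\dagger G$. Then $Pb_i$ is the orthogonal projection of $\beta_i$ onto the span of the $\alpha_t$. Hence $e_t=g_t-P^\top\alpha_t$ is orthogonal to $\mathcal X$.

Take $H=P^\top P+\delta^{-1}\sum_te_te_t^\top+\delta I$. Then $G_H^2\le\max_t\|\alpha_t\|_2^2+\delta$ and $D_H^2\le4\max_i\|\beta_i\|_2^2+\delta\operatorname{diam}(\mathcal X)^2$. Let $\delta\to0$. ∎

The next lemma builds a tree whose depth exceeds its rank by a logarithmic factor.

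**Lemma 7.** *There are universal constants $c,A>0$ such that, for every integer $k\ge1$, some tree has rank at most $k$, magnitude at most $13$, dimension $d_0\le k^A$, and depth $n$ with $ck\log(ek)\le n\le k\log(ek)$.*

*Proof.* For $k\le3$, take $n=d_0=1$, $a=1$ and $b_\pm=\pm1$. Otherwise, let $k_0=2^L$ be the largest power of two with $2k_0\le k$, and let $Z=[-\frac14,\frac14]^{k_0}$.

*The recursion.* We define a procedure $\mathrm{Run}(j,U)$ for polytopes $U\subseteq Z$ of positive volume. It uses $2^j$ fresh coordinates and occasionally reads a sign from an input string. It returns a set $U'\subseteq U$ and $2^j$ functions on $Z$. Each of these functions

- vanishes outside $U$;
- is at most $1$ in absolute value on $U$;
- is affine, and at most $\frac14$ in absolute value, on $U'$.

For $j=0$, return $U$ and $z_i\mathbf 1_U$, where $i$ is the next unused coordinate.

For $j\ge1$, call $\mathrm{Run}(j-1,U)$ to get $U_1$ and functions $\phi_i$. Then call $\mathrm{Run}(j-1,U_1)$ to get $U_2$ and functions $\psi_i$. Form the $2^j$ functions

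$$
\chi=\phi_i\pm\tfrac34\psi_i .
$$

They vanish outside $U$. They are bounded by $1$ on $U\setminus U_1$, where $\psi_i=0$, and by $\frac14+\frac34$ on $U_1$. On $U_2$ they are affine and bounded by $\frac12$.

Starting with $W=U_2$, process these functions one at a time. Let $\alpha\le\beta$ be the $\frac1{20}$ and $\frac{19}{20}$ quantiles of $\chi$ under the uniform measure on $W$.

- If $\beta-\alpha\le\frac12$, replace $W$ by $W\cap\{\alpha\le\chi\le\beta\}$.
- Otherwise *branch*. Read the next sign, and replace $W$ by $W\cap\{\chi\ge\beta\}$ if it is $+$, and by $W\cap\{\chi\le\alpha\}$ if it is $-$.

In both cases, the values of $\chi$ on the new $W$ lie in an interval of length at most $\frac12$. At the end, return $U'=W$ and the functions $\chi-c_\chi\mathbf 1_{U'}$, where $c_\chi\in[-\frac12,\frac12]$ is the midpoint of $\chi(U')$. The three properties hold.

*Counting branchings.* Each map $(\phi_i,\psi_i)\mapsto\phi_i\pm\frac34\psi_i$ has determinant $\frac32$ in absolute value. By induction, the linear parts of the level-$j$ outputs have absolute determinant $(3/2)^{j2^{j-1}}$ in their $2^j$ coordinates. In particular, each $\chi$ is nonconstant on $W$. So a branching keeps exactly $\frac1{20}$ of the volume, and any other step keeps $\frac9{10}$.

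The call $\mathrm{Run}(L,Z)$ processes $Lk_0$ functions in total, and its outputs map the final set into $Z$. If it branches $n'$ times, comparing volumes gives

$$
(3/2)^{Lk_0/2}\,(9/10)^{Lk_0}\,20^{-n'}\le1 .
$$

Since $0.9\sqrt{1.5}>1.1$, every input string causes at least $n=\lceil Lk_0/32\rceil$ branchings.

*The tree.* For $|v|\le n$, let $W_v$ be the current set just after the string $v$ has been read, with $W_\emptyset=Z$. Distinct strings of equal length give disjoint sets. Choose $z_\omega\in W_\omega$ for each $\omega\in\{\pm1\}^n$. For $|v|<n$, let $f_v=4\big(\chi-\frac{\alpha+\beta}2\big)$, with $\chi,\alpha,\beta$ taken from the next branching. Then

$$
|f_v|\le6\ \text{ on } Z,\qquad \omega_tf_{\omega_{<t}}(z_\omega)\ge1 .
$$

Along one input string, all the $f_v$ are combinations of at most $2k_0$ primitive functions. These are the $k_0$ functions $z_i\mathbf 1_U$, the $k_0-1$ indicators $\mathbf 1_{U'}$, and the constant $1$. The two recursive calls use separate primitives, so every coefficient is at most $4$ in absolute value.

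Each set $U$ that occurs in a primitive of $f_v$ was the current set when exactly some prefix $u$ of $v$ had been read. Thus $W_{u+}\cup W_{u-}\subseteq U\subseteq W_u$, and $z_\omega\in U$ if and only if $u$ is a prefix of $\omega$. The value of that primitive at $z_\omega$ is therefore a fixed coordinate of

$$
b_\omega=\sum_{t=1}^{n}e_{\omega_{<t}}\otimes(z_\omega,1),
$$

where the $e_u$ are orthonormal. Consequently $f_v(z_\omega)=a_v^\top b_\omega$, with $\|a_v\|_2\le8k_0$ and $\|b_\omega\|_2^2\le n(k_0+1)$. Each path is supported on at most $2k_0\le k$ coordinates.

*Reducing the dimension.* By the Johnson–Lindenstrauss lemma [9], any $N$ vectors admit a linear map into $O(\delta^{-2}\log N)$ dimensions that changes each inner product $a^\top b$ by at most $\delta\|a\|_2\|b\|_2$. Apply it to our fewer than $2^{n+1}$ vectors, with $\delta=k^{-O(1)}$ small enough that each $a_v^\top b_\omega$ changes by at most $\frac12$. Then double the vectors $a_v$. Ranks do not increase, the margin is at least $1$, and the magnitude is at most $13$. ∎

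We now chain copies of this tree.

**Lemma 8.** *Let $k,n,d_0$ be as in Lemma 7. For all integers $m,w\ge1$ there is a tree of depth $mn$, dimension $mwd_0$, rank at most $mk$ and magnitude at most $13$, all of whose path matrices have max-norm at most*

$$
13(1+\log_2m)+13\sqrt{n+7mn^2/w}. \tag{1}
$$

*Proof.* Write $\omega=(\omega^1,\dots,\omega^m)$ in blocks of $n$ signs. To each string $\pi$ of fewer than $m$ whole blocks, assign an independent uniform unit vector $u_\pi\in\{\pm w^{-1/2}\}^w$.

Suppose $\omega$ and $\omega'$ first differ in block $s$. For $j>s$, the numbers $\zeta_j=u_{\omega^{<j}}^\top u_{\omega'^{<j}}$ are independent averages of $w$ fair signs, so $\mathbb E e^{w\zeta_j^2/4}\le\sqrt2$. By Markov's inequality, the bound

$$
\sum_{j>s}\zeta_j^2\le 7mn/w \tag{2}
$$

fails with probability at most $2^{m/2}e^{-7mn/4}<4^{-mn}$. Fix vectors for which (2) holds for all pairs.

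Work in $m$ orthogonal copies of $\mathbb R^w\otimes\mathbb R^{d_0}$. The point of $\omega$ has component $u_{\omega^{<j}}\otimes b_{\omega^j}$ in copy $j$. The vector of the node $(\omega^{<j},v)$ is $u_{\omega^{<j}}\otimes a_v$ in copy $j$ and zero elsewhere. The claims about margin, rank and magnitude are immediate.

In the path matrix of $\omega$, the entry in row $(j,t)$ and column $\omega'$ is

$$
\big(u_{\omega^{<j}}^\top u_{\omega'^{<j}}\big)\big(a_{\omega^j_{<t}}^\top b_{\omega'^j}\big).
$$

Let $s=s(\omega')$ be the first differing block, with $s(\omega)=m+1$. Split the matrix into its entries with $j<s$ and those with $j\ge s$.

The first part is $c_{j,t}\mathbf 1[j<s]$, where $|c_{j,t}|\le13$ and $c_{j,t}$ does not depend on $\omega'$. An initial segment of $\{1,\dots,m\}$ is a disjoint union of at most $1+\log_2m$ dyadic intervals. Each $j$ lies in at most that many dyadic intervals of length at most $m$. Factoring through these intervals gives the first term of (1).

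By (2), each column of the second part has squared Euclidean norm at most $13^2n(1+7mn/w)$. Factoring through the identity gives the second term. ∎

*Proof of the lower bound in Theorem 1.* Put $K=\kappa\min\{1,\sqrt d/r\}$, so that $\Lambda=r\log(1+K)$. Note that $K\le\kappa$, $\ rK\le\kappa\sqrt d$, and $rK^2\le4d$. We choose $k$ and $m$ so that

$$
mk\le r,\qquad md_0\le d,\qquad n\le\kappa^2,\qquad m^2n^2d_0\le\kappa^2d,\qquad mn=\Omega(\Lambda). \tag{3}
$$

If $K\le1$, take $k=n=d_0=1$ and $m=\lfloor rK\rfloor$. Since $rK\ge1$, all of (3) holds.

If $K>1$, take $k=\lfloor K^{1/(A+2)}\rfloor$, which is at most $r$, and $m=\lfloor r/k\rfloor$. We check the last four conditions.

- If $k=1$ then $md_0=r\le d$. If $k\ge2$ then $md_0\le rk^A\le rK/4\le d$.
- We have $n\le k^2\le\kappa^2$.
- We have $m^2n^2d_0\le r^2k^{A+2}\le r^2K^2\le\kappa^2d$.
- Since $K<(k+1)^{A+2}$, we have $mn\ge\frac c2r\log(ek)=\Omega(\Lambda)$.

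Apply Lemma 8 with $w=\lfloor d/(md_0)\rfloor\ge d/(2md_0)$. The tree fits in $\mathbb R^d$. By (3), the quantity (1) is at most $26\ell+13\sqrt{15}\,\kappa\le78\kappa$.

Let $\mathcal X$ be the convex hull of the points of the tree, and multiply the losses of Lemma 5 by $\sigma/156$. Their rank is at most $r$ and their ranges are at most $\sigma\le C$. By Lemma 6, their conditioning is at most $\sigma\kappa=\gamma$. The expected regret is at least $\frac\sigma{312}\min\{T,\sqrt{mnT}\}$. ∎

### 5.2 The upper bound

Fix an admissible sequence. For the analysis only, fix $H$ with $D_H=1$ and $G_H\le2\gamma$. Write

$$
V_t=\sum_{s\le t}g_sg_s^\top,\qquad \tau_t=\eta^2g_t^\top(J_t+\eta^2V_t)^\dagger g_t .
$$

We use Lemma 6 and Eq. (5) of [10]: for $B\succ0$ and vectors $u_1,\dots,u_T$ of rank at most $r$,

$$
\sum_tu_t^\top\Big(B+\sum_{s\le t}u_su_s^\top\Big)^{-1}u_t\le\log\frac{\det(B+\sum_tu_tu_t^\top)}{\det B}\le r\log\Big(1+\frac Tr\max_t\|u_t\|_{B^{-1}}^2\Big). \tag{4}
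$$

**Lemma 9.** *The quantities $\max_{x\in\mathcal X}x^\top J_Tx$, $\ \sum_t\tau_t$, and $|\{t:J_t\ne J_{t-1}\}|$ are all $O(\Lambda)$.*

*Proof.* *The case $d<r^2$.* The ridge is constant, and $x^\top J_Tx\le\Lambda$. John's theorem gives $I=\sum_ic_iz_iz_i^\top$ with $z_i\in\mathcal D$, $c_i\ge0$ and $\sum_ic_i\le d$. Hence $\operatorname{Tr}H\le d$, and

$$
\operatorname{Tr}V_T^{1/2}\le\sqrt{\operatorname{Tr}H\cdot\operatorname{Tr}(H^{-1}V_T)}\le2\gamma\sqrt{dT}.
$$

Apply the first inequality of (4), then $1+s^2\le(1+s)^2$, and then Jensen's inequality over the at most $r$ nonzero eigenvalues. This gives

$$
\sum_t\tau_t\le2r\log\Big(1+\frac{\eta\operatorname{Tr}V_T^{1/2}}{r\sqrt\Lambda}\Big)\le2r\log\Big(1+\frac{2\kappa\sqrt d}r\Big)\le4\Lambda .
$$

*The case $d\ge r^2$.* Now $\Lambda=r\log(1+\kappa)\ge r\log 2$, and the ridge changes at most $r$ times.

Suppose that at some moment the list has $n$ vectors, including the pivots $q_1,\dots,q_k$. Write $M=PBP^\top$ with $P=(q_1\,\cdots\,q_k)$. Appending a pivot leaves $\det B$ unchanged, and appending any other vector at least doubles it. So $\det B\ge2^{n-k}$.

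By Hahn–Banach, there are $z_j\in\mathcal D$ with $q_j^\top z_j=1$ and $q_i^\top z_j=0$ for $i<j$. For $Z=(z_1\,\cdots\,z_k)$, the matrix $Z^\top P$ is triangular with unit diagonal. Hadamard's inequality gives

$$
2^{n-k}\le\det B=\det(Z^\top MZ)\le\prod_jz_j^\top Mz_j\le n^k .
$$

Thus $n\le r+r\log_2n$, which implies $n\le4r\ell$. So the loop terminates, and $x^\top J_Tx\le4r$ on $\mathcal X$.

After the update in round $t$, every $q$ in the span of $g_1,\dots,g_t$ satisfies

$$
q^\top J_t^\dagger q\le\ell\|q\|_{\mathcal X}^2\le q^\top(H/\ell)^{-1}q. \tag{5}
$$

Whenever the column space of $B\succeq0$ contains $g$ and all the $u_s$, the least-norm identity gives

$$
g^\top\Big(B+\sum_su_su_s^\top\Big)^\dagger g=\min_c\Big\{\|c\|_2^2+\Big\|g-\sum_sc_su_s\Big\|^2_{B^\dagger}\Big\}.
$$

Together with (5), this yields $\tau_t\le\eta^2g_t^\top(H/\ell+\eta^2V_t)^{-1}g_t$. Finally, $\eta^2\gamma^2T\le\kappa^2\Lambda$, $\ \Lambda/r\le\kappa$ and $\ell\le\kappa$. So (4) gives

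$$
\sum_t\tau_t\le r\log(1+4\ell\eta^2\gamma^2T/r)\le r\log(1+4\kappa^4)\le6\Lambda.\qquad∎
$$

**Lemma 10.** *The nets of Section 3 satisfy $\log|\mathcal N_j|=O(mh^2)$. For some sequence of list positions, the centers satisfy $\sum_t(g_t^\top(x^\star-y_t))^2=O(\gamma^2T/\ell^2)$.*

*Proof.* Sudakov's inequality states that a centered Gaussian process with $N$ indices at pairwise $L_2$-distance at least $\varepsilon$ has expected supremum $\Omega(\varepsilon\sqrt{\log N})$. For independent standard Gaussians $\xi_t$, and sums over any initial set of rounds,

$$
\mathbb E\sup_{x\in\mathcal X}\sum_t\xi_tg_t^\top x\le\mathbb E\Big\|\sum_t\xi_tg_t\Big\|_{H^{-1}}\le2\gamma\sqrt T .
$$

This proves the first claim.

For $1\le j\le m$, choose $p_j\in\mathcal N_j$ within distance $\varepsilon$ of $x^\star$. Put $p_j=x^\star$ for $m<j\le2m$, and $p_j=0$ for all other integers $j$. Define

$$
z^{(j)}=\frac1h\sum_{k=1}^m\frac{p_{j+k}}k,\qquad |x|_j^2=\sum_{t\in\text{block }j}(g_t^\top x)^2 .
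$$

For $1\le j,k\le m$ we have $|p_{j+k}-x^\star|_j\le\varepsilon$. By convexity,

$$
\sum_{j=1}^m|z^{(j)}-x^\star|_j^2\le m\varepsilon^2=\gamma^2T/h^2 .
$$

The sequence $h(z^{(j)}-y^{(j)})=\sum_{k=1}^m(p_{j+k}-p_{j-k})/k$ is a convolution. Its Fourier multiplier has modulus $2|\sum_{k\le m}\sin(k\theta)/k|$, which is at most $4$ by the classical uniform bound on these sine sums. Parseval's identity gives

$$
\sum_{j=1}^m\|z^{(j)}-y^{(j)}\|_H^2\le\frac{16}{h^2}\sum_j\|p_j\|_H^2\le\frac{32m}{h^2}.
$$

Since $|x|_j^2\le(8\gamma^2T/m)\|x\|_H^2$, we obtain $\sum_j|z^{(j)}-y^{(j)}|_j^2\le256\gamma^2T/h^2$. The triangle inequality and $h=\Theta(\ell)$ finish the proof. ∎

*Proof of the upper bound in Theorem 1.* Consider one copy of Algorithm 1. Let $\Phi_t=\min_{\mathcal X}F_t$, so that $\Phi_0=0$.

Suppose first that $J_t=J_{t-1}$. The gradient of $F_t-F_{t-1}$ at $x_t$ is $\alpha g_t$, where $|\alpha|\le1+\eta C\le2$. Also, $\nabla F_{t-1}(x_t)^\top(x-x_t)\ge0$ on $\mathcal X$. Expanding the quadratic $F_t$ around $x_t$ gives

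$$
\Phi_t\ge\Phi_{t-1}+g_t^\top x_t+\min_z\Big\{\alpha g_t^\top z+\frac1{2\eta}z^\top(J_t+\eta^2V_t)z\Big\}\ge\Phi_{t-1}+g_t^\top x_t-\frac{2\tau_t}\eta .
$$

In any other round, $F_t(x)\ge F_{t-1}(x)+g_t^\top x$ gives $\Phi_t\ge\Phi_{t-1}+g_t^\top x_t-C$.

Sum over $t$, and use $\Phi_T\le F_T(x^\star)$ and Lemma 9. The regret of the copy is at most

$$
O(\Lambda/\eta+C\Lambda)+\frac\eta2\sum_t\big(g_t^\top(x^\star-y_t)\big)^2 .
$$

If $\sigma=C$, the last sum is at most $\sigma^2T$. Otherwise $\sigma=\gamma/\ell$, and Lemma 10 makes the sum $O(\sigma^2T)$ for some copy. By the choice of $\eta$, that copy has regret $O(\sigma\sqrt{\Lambda T}+C\Lambda)$.

In the second case there are $\exp(O(m^2h^2))$ copies, so Hedge adds $O(Cmh\sqrt T)$. This is $O(\sigma\sqrt{\Lambda T})$, because $C\le\sigma\ell$ and $\ell mh=O(r^{1/4})=O(\sqrt\Lambda)$. ∎

*Proof of Theorem 4.* By Lemma 6, the losses have range at most $2$ and conditioning at most $2\gamma$. Theorem 1 with $d=N$ gives the upper bound.

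For the lower bound, use the construction of Section 5.1 with these parameters and $d=r^2$, and make each point of the tree an expert. There are at most $2^{r\log(e\kappa)}\le N$ points, and we duplicate experts as needed. After scaling by $\sigma/156$, where now $\sigma=2\gamma/\kappa$, the entries lie in $[-1,1]$ and the max-norm is at most $\gamma$. ∎

### 5.3 An explicit domain

*Proof of Theorem 3.* Let $r=2^L$, and let $q$ be the least power of two with $q\ge4Lr+2$. Identify the signs $-,+$ with the bits $0,1$. Enumerate $\{0,1\}^L\subseteq\mathbb F_q^L$ as $o_1,\dots,o_r$, and let $\chi_t$ be the multilinear indicator of $o_t$. For a bit string $v$, put $\hat v=\sum_{t\le|v|}v_t\chi_t$.

A point of the polytope consists of the following probability distributions:

- for each $0\le t\le r$ and $z\in\mathbb F_q^L$, a distribution $\mu_{t,z}$ on $\mathbb F_q$;
- for each $1\le t\le r$ and $z,z'\in\mathbb F_q^L$, a distribution $\nu_{t,z,z'}$ on univariate polynomials over $\mathbb F_q$ of degree at most $2L$.

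Write $c(s)=(1-s)z+s\,o_t+s(1-s)z'$. For $p\sim\nu_{t,z,z'}$, we require that

$$
p(s)\sim\mu_{t,c(s)}\ \text{ for every }s\in\mathbb F_q,\qquad p(0)-p(1)\chi_t(z)\sim\mu_{t-1,z}.
$$

These are linear equations in $O(rq^{4L+1})=r^{O(\log r)}$ nonnegative variables. Each $\omega\in\{0,1\}^r$ gives a feasible point $b_\omega$, made of point masses at $\widehat{\omega_{\le t}}(z)$ and at $\widehat{\omega_{\le t}}\circ c$.

Define the linear function $h_v=\mathbb E_z\,\mu_{|v|,z}(\hat v(z))$, which takes values in $[0,1]$. We claim that, on the whole polytope,

$$
h_{v0}+h_{v1}\le h_v+1/r. \tag{6}
$$

Let $t=|v|+1$. Draw $z,z'$ and $s\notin\{0,1\}$ uniformly, and draw $p\sim\nu_{t,z,z'}$. Then $c(s)$ is uniform. Distinct polynomials of degree at most $2L$ agree on at most $2L$ points, so for each bit $i$,

$$
h_{vi}=\Pr\big[p(s)=\widehat{vi}(c(s))\big]\le\Pr\big[p=\widehat{vi}\circ c\big]+\frac{2L}{q-2}.
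$$

The two events on the right are disjoint, since they force $p(1)=i$. Each implies $p(0)-p(1)\chi_t(z)=\hat v(z)$, an event of probability $h_v$. This proves (6).

Take $a_v=2(h_{v1}-h_{v0})$. At $b_\omega$ we have $h_{\omega_{\le t}}=1$, and by (6) the sibling of $\omega_{\le t}$ has value at most $1/r\le\frac12$. So this is a tree of depth $r$, and its rank is at most $r$.

Fix $\omega$ and any point of the polytope. Let $\alpha_t$ and $\beta_t$ be the values of $h$ at $\omega_{\le t}$ and at its sibling. By (6),

$$
\sum_t\beta_t\le2,\qquad \sum_t|\alpha_t-\alpha_{t-1}|\le3 .
$$

Hence $(\alpha_t-\beta_t)_t$ is a combination of indicators of initial segments, with coefficients of total absolute value $O(1)$. Up to signs that depend only on $\omega$, the values of the path at this point are $2(\alpha_t-\beta_t)$.

The dyadic factorization in Lemma 8 therefore bounds the max-norm of the path, against all vertices of the polytope, by $O(\log r)$. Lemmas 5 and 6 complete the proof. ∎

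## References

[1] L. Babai, L. Fortnow, and C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity*, 1991.

[2] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

[3] A. Cutkosky. Adaptive online learning with varying norms. arXiv:2002.03963, 2020.

[4] J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

[5] D. J. Foster, A. Rakhlin, and K. Sridharan. ZigZag: A new approach to adaptive online learning. In *COLT*, 2017.

[6] P. Gemmell and M. Sudan. Highly resilient correctors for polynomials. *Information Processing Letters*, 1992.

[7] E. Gofer, N. Cesa-Bianchi, C. Gentile, and Y. Mansour. Regret minimization for branching experts. In *COLT*, 2013.

[8] E. Hazan, T. Koren, R. Livni, and Y. Mansour. Online learning with low rank experts. In *COLT*, 2016.

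[9] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 1984.

[10] T. Koren and R. Livni. Affine-invariant online optimization and the low-rank experts problem. In *NIPS*, 2017.

[11] W. Kotłowski. Scale-invariant unconstrained online learning. arXiv:1708.07042, 2017.

[12] S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 1970.

[13] Y. Makarychev, N. S. Manoj, and M. Ovsiankin. Streaming algorithms for ellipsoidal approximation of convex polytopes. In *COLT*, 2022.

[14] H. B. McMahan and M. Streeter. Adaptive bound optimization for online convex optimization. In *COLT*, 2010.

[15] J. Morgenstern. Note on a lower bound on the linear complexity of the fast Fourier transform. *Journal of the ACM*, 1973.

[16] A. Nikolov, H. Tang, and J. Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. arXiv:2605.08358, 2026.

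[17] A. Rakhlin, K. Sridharan, and A. Tewari. Online learning: Random averages, combinatorial parameters, and learnability. In *NIPS*, 2010.

[18] L. J. Schulman. Coding for interactive communication. *IEEE Transactions on Information Theory*, 1996.

[19] D. P. Woodruff and T. Yasuda. High-dimensional geometric streaming in polynomial space. In *FOCS*, 2022.
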